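\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Bell}{\mathrm{Bell}}
\newcommand{\Dc}{\mathbb{D}_c}
\newcommand{\cgen}{c_{\mathrm{gen}}}
\newcommand{\csl}{c_{\mathrm{sl}}}
\newcommand{\cut}{c_{\mathrm{ut}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Size of Generic Criteria for a Unique Outcome\\ of Merges and Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Witzel showed that merges and splits of coalitions have a unique outcome whenever a $\Dc$-stable partition exists. For $n$ players this sufficient condition amounts to fewer than $3^n$ comparisons, and it is generic: it is valid for every irreflexive, transitive and monotonic preference relation. We determine the cost of extending it to all TU-games that have no ties and a unique outcome under the utilitarian order. In the worst case, generic conditions need $\sqrt{\Bell(n)}$ comparisons, up to a factor $2^{O(n)}$ in either direction, where $\Bell(n)$ is the number of partitions. For large $n$, at least $\Bell(n)^{1/12}$ comparisons are still needed if the conditions have to be valid only for semi-linear relations, whereas $O(3^n\log n)$ suffice if they have to be valid only for utilitarian orders. These bounds also hold when transfers and swaps are allowed.
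\end{abstract}

\section{Introduction}

\subsection{Approach}

In the model of Apt and Witzel \cite{AW09}, coalitions merge or split whenever the result is better according to a \emph{comparison relation}. This relation is only required to be irreflexive, transitive and monotonic. Their main theorem says that if a partition is $\Dc$-stable, then all iterations of the two rules end in it.

This criterion has two attractive features. It is generic, since its proof uses only the three axioms. It is also short, since it reduces to fewer than $3^n$ comparisons, a number polynomial in the number of coalitions and much smaller than the number $\Bell(n)=n^{n-o(n)}$ of partitions. However, it misses some games with a unique outcome. One may hope that a more refined criterion would keep both features and miss nothing.

We show that this is impossible. We regard a criterion as a list of comparisons that forces a unique outcome for all relations in a given class. The list may depend on the game in any way. We then ask how long the lists must be to cover every TU-game that has no ties and a unique outcome under the utilitarian order. The answer depends on the class.
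\begin{itemize}
\item For all comparison relations, the answer is $\sqrt{\Bell(n)}$, up to a factor $2^{O(n)}$ in either direction (Theorem~\ref{thm:gen}).
\item For the semi-linear ones, which rank any two partitions of the same set, it is at least $\Bell(n)^{1/12}$ for large $n$ (Theorem~\ref{thm:sl}).
\item For the utilitarian orders of TU-games, it is $O(3^n\log n)$ (Theorem~\ref{thm:ut}).
\end{itemize}

The games to be covered are the same in the three cases. So the superexponential cost comes from reasoning with the axioms alone. The second bound rests on a construction of semi-linear relations from an error-correcting code. It also shows that almost none of the sets of outcomes of semi-linear relations arise from a utilitarian order (Theorem~\ref{thm:count}).

\subsection{Related work}

The criterion of \cite{AW09} was first obtained for the utilitarian order by Apt and Radzik \cite{AR06}. Their Example~6.6, with four players, shows that it is not necessary. This is the closest earlier result we know. They also considered transfers and swaps, whose study in the generic setting is proposed at the end of \cite{AW09}. Our three bounds hold both with and without these rules.

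Merges and splits are widely used in applications, see \cite{Saad09}. The known lower bounds for coalition formation concern other quantities, such as the number of partitions to be inspected to approximate the optimal welfare \cite{San99}, or the convergence time of various dynamics \cite{BBW22,EGG22}. We know of no earlier lower bound on the size of conditions for a unique outcome.

Several of our tools come from other areas. The generic upper bound uses the meet-in-the-middle method of \cite{HS74}. Inputs with many near-ties that must be examined separately go back to the decision tree lower bounds of \cite{Fre76,Eri95}, and random weights were used against restricted proof methods in \cite{Chv80}. The utilitarian upper bound adapts a pigeonhole argument of Kane, Lovett and Moran \cite{KLM19}. Monotonic linear orders of subsets with no additive representation were discovered in \cite{KPS59}. To build large families of such orders on partitions, we check the rows of a bivariate polynomial against its columns, a device familiar from verifiable secret sharing \cite{BGW88}.

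\subsection{Plan of the paper}

Section~\ref{sec:crit} recalls the model and defines criteria. Section~\ref{sec:teams} introduces the games on which all our lower bounds are based. Sections~\ref{sec:gen}, \ref{sec:sl} and~\ref{sec:ut} treat the three classes of relations in turn. The last of them also shows that, under the Exponential Time Hypothesis, short criteria for TU-games do not lead to a fast test. Section~\ref{sec:conc} discusses what remains open.

\section{Comparison relations and criteria}
\label{sec:crit}

Let $N$ be a set of $n$ players. A \emph{coalition} is a non-empty subset of $N$, and a \emph{collection} is a family of disjoint coalitions. A collection with union $S$ is a \emph{partition} of $S$. Logarithms are to base 2. We use the standard estimate \cite{dB58}
\begin{equation}
\label{eq:bell}
\log \Bell(n)=n\log n-n\log\log n+O(n).
\end{equation}

A \emph{comparison relation} $\rhd$ is an irreflexive and transitive relation between collections with the same union, such that
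\begin{equation}
\label{eq:mon}
A\rhd B\quad\text{implies}\quad A\cup C\rhd B\cup C
\end{equation}
for every collection $C$ with $\bigcup C\cap\bigcup A=\emptyset$. The other monotonicity axiom of \cite{AW09} follows from \eqref{eq:mon} and transitivity. The relation is \emph{semi-linear} if any two distinct collections with the same union are comparable.

A rule transforms a partition of $N$ by replacing a subcollection $B$ with a collection $A$ such that $A\rhd B$. The rule is
\begin{description}
\item[merge] if $|A|=1$,
\item[split] if $|B|=1$,
\item[exchange] if $|A|=|B|=2$.
\end{description}
Exchanges include transfers and swaps. We fix as the set of rules either the first two or all three. \emph{Everything below, except Theorem~\ref{thm:eth}, holds for both choices.}

A partition of $N$ is \emph{closed} if no rule applies to it. By \eqref{eq:mon} each step leads to a better partition, so all iterations terminate. Their outcomes, over all initial partitions, are the closed partitions. We say that $\rhd$ has a \emph{unique outcome} if exactly one partition is closed.

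A \emph{TU-game} $v$ assigns a real number to each coalition. For a collection $A$ we write $v(A):=\sum_{T\in A}v(T)$. The \emph{utilitarian order} of $v$ is the comparison relation
\[
A\rhd_v B\quad\text{iff}\quad v(A)>v(B).
\]
The outcomes of $v$ are those of $\rhd_v$. We call $v$ \emph{tie-free} if $\rhd_v$ is semi-linear, which holds for all games outside finitely many hyperplanes.

We allow negative values, since adding a multiple of $|T|$ to each $v(T)$ does not change $\rhd_v$. We also allow values in $\mathbb{Z}^D$, ordered lexicographically. Indeed, the game $(v_1,\dots,v_D)$ induces the same relation as the real game $\sum_i t^{D-i}v_i$ for all large $t$.

\begin{definition}
A \emph{statement} is a pair $(A,B)$ of distinct collections with the same union. A relation $\rhd$ \emph{satisfies} it if $A\rhd B$.

A set $\Gamma$ of statements is a \emph{criterion} for a class of comparison relations if every relation in the class that satisfies $\Gamma$ has a unique outcome. It \emph{covers} a game $v$ if $\rhd_v$ satisfies $\Gamma$. A criterion for the class of all comparison relations is called \emph{generic}.
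\end{definition}

\begin{example}
\label{ex:dc}
Given a partition $P$ of $N$, take the statements
\begin{itemize}
\item $(\{T\cup U\},\{T,U\})$ for all disjoint coalitions $T,U$ inside one member of $P$,
\item $(\{T\cap U\mid U\in P\}\setminus\{\emptyset\},\{T\})$ for all coalitions $T$ inside no member of $P$.
\end{itemize}
By \cite[Lemma~13 and Theorem~15]{AW09}, these hold iff $P$ is $\Dc$-stable, and they make $P$ the only outcome of merges and splits. Adding exchanges cannot create closed partitions. So this is a generic criterion with fewer than $3^n$ statements.
\end{example}

\begin{definition}
Let $\cgen(n)$ be the least $s$ such that every tie-free game on $n$ players with a unique outcome is covered by a generic criterion with at most $s$ statements. Define $\csl(n)$ and $\cut(n)$ in the same way, using criteria for the semi-linear relations and for the utilitarian orders, respectively.
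\end{definition}

A lower bound on these numbers applies to any test, whatever its logical form, that accesses the relation through comparisons and is correct on the class in question. If the test accepts a tie-free game, then the answers it has received form a criterion covering that game.

Ties are excluded because they make the generic question degenerate.

\begin{note}
Let $v(N)=1$ and $v(T)=0$ for $T\neq N$. Then $v$ has a unique outcome, and every generic criterion covering $v$ has $\Bell(n)-1$ statements.
\end{note}
\begin{proof}
The statements true in $v$ are $(\{N\},P)$ for $P\neq\{N\}$. Every set of them is itself a comparison relation. For this relation $\{N\}$ is closed, and $P\neq\{N\}$ is closed iff its statement is omitted.
\end{proof}

\section{Teams and alarms}
\label{sec:teams}

We now construct games in which many partitions have at most one way forward, namely the merge into $\{N\}$. Fix three players $Z:=\{x,y,z\}$ and put $M:=N\setminus Z$. For a partition $Q$ of $M$ let $\widehat Q:=Q\cup\{Z\}$.

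\begin{definition}
A \emph{layout} consists of
\begin{itemize}
\item $m\geq2$ players in $M$, called \emph{leaders},
\item a family of subsets of $M$, called \emph{teams}, each with exactly one leader,
\item a family of proper subsets of $M$, called \emph{alarms}, each with at least two leaders.
\end{itemize}
A \emph{team partition} is a partition of $M$ into teams. It is \emph{quiet} if no union of its members is an alarm. It is \emph{rigid} if the union of any two of its members can be divided into two teams in only one way.
\end{definition}

With a layout we associate the following game $u$, where $K:=T\cap M$:
\[
\begin{array}{l|l}
T\cap Z & u(T)\\ \hline
\emptyset & 0\text{ if $K$ is a team, and }-1\text{ otherwise}\\
Z & 0\text{ if }K\in\{\emptyset,M\},\ \ n\text{ if $K$ is an alarm, and }-1\text{ otherwise}\\
\{x\} & 3n|K|-1\\
\{y\}\text{ or }\{z\} & -2|K|\\
\text{two players} & -3n^2
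\end{array}
\]
Let $P^*:=\{M\cup\{x\},\{y\},\{z\}\}$.

\begin{lemma}
\label{lem:gate}
Let $\rhd$ be a comparison relation that contains $\rhd_u$.
\begin{enumerate}[(i)]
\item The partitions $P$ of $N$ with $u(P)=0$ are $\{N\}$ and the partitions $\widehat Q$ with $Q$ a team partition.
\item $P^*$ is closed. Every other closed partition is of the form $\widehat Q$ with $Q$ a quiet team partition.
\item If $Q$ is a quiet team partition, then no merge or split applies to $\widehat Q$, except possibly the merge into $\{N\}$. If $Q$ is also rigid, then no exchange applies.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) and (ii) together. Let $P$ be a partition of $N$.

\medskip\noindent
\emph{Case 1}. Some coalition of $P$ contains exactly two members of $Z$.

Then $u(P)\leq 3n|M|-3n^2<0$. Splitting this coalition into singletons increases $u$, since each singleton has value at least $-1$.

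\medskip\noindent
\emph{Case 2}. The players $x,y,z$ are in different coalitions.

Let $K\cup\{x\}\in P$ with $K\subseteq M$. Then
\[
3n|K|-1-2|M|\leq u(P)\leq 3n|K|-1,
\]
so $u(P)$ is negative if $K=\emptyset$ and positive otherwise. If $y$ or $z$ is not alone, splitting that player off increases $u$. If both are alone and $P\neq P^*$, then $P$ has a member inside $M$, and merging it with $K\cup\{x\}$ increases $u$.

\medskip\noindent
\emph{Case 3}. $K\cup Z\in P$ for some non-empty $K\subseteq M$.

If $K$ is an alarm, then $0<n-|M|\leq u(P)\leq n$. If $K=M$, then $P=\{N\}$ and $u(P)=0$. Otherwise $u(P)<0$. In each event, splitting $K\cup Z$ into $K\cup\{x\},\{y\},\{z\}$ increases $u$.

\medskip\noindent
\emph{Case 4}. $P=\widehat Q$.

If $Q$ is not a team partition, then $u(P)<0$ and the merge into $\{N\}$ increases $u$. Otherwise $u(P)=0$. If then a union of members of $Q$ is an alarm, merging them with $Z$ increases $u$.

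\medskip
The four cases also show that $P^*$, of value $3n|M|-1$, is the only maximizer of $u$. Hence it is closed, and (i) and (ii) follow.

For (iii) it suffices to check that the steps in question decrease $u$. All members of $\widehat Q$ have value $0$. A merge of teams or a split of a team produces a subset of $M$ that is not a team, as it has the wrong number of leaders. A merge of $Z$ with some but not all teams produces a coalition of value $-1$, because $Q$ is quiet. Every split of $Z$ has negative value.

If $Q$ is rigid, an exchange between two teams produces a non-team. An exchange between $Z$ and a team $T$ either leads to Case~1, or produces $K\cup Z$ and $T\setminus K$ with $\emptyset\neq K\subsetneq T$. Here $K$ has at most one leader, so $u(K\cup Z)=-1$.
\end{proof}

Rigidity can be obtained by discarding teams. This does not affect whether a remaining team partition is quiet.

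\begin{lemma}
\label{lem:thin}
Let $\cS$ be a family of team partitions in a layout with $m$ leaders. One can discard some teams so that at least $2^{-n}n^{-m}|\cS|$ members of $\cS$ are rigid team partitions of the resulting layout.
\end{lemma}
\begin{proof}
Keep each team $T$ independently with probability $2^{-|T|}/n$. A given $Q\in\cS$ survives with probability $2^{-|M|}n^{-m}$. Condition on this event.

For distinct $T,T'\in Q$ there are fewer than $2^{|T|+|T'|}$ other divisions of $T\cup T'$ into two teams. The teams of such a division are not in $Q$, so both are kept with probability $2^{-|T|-|T'|}n^{-2}$. There are fewer than $n^2/2$ pairs $T,T'$. So $Q$ is rigid with conditional probability at least $1/2$, and the claim follows by taking expectations.
\end{proof}

We shall apply this lemma with $m\log n=O(n)$, so that it loses a factor $2^{O(n)}$.

Finally, we fix a game $\tau$ for breaking ties. List the coalitions as $T_1,T_2,\dots$ with $N$ last, and put $\tau(T_i):=2^i$. Distinct collections have distinct $\tau$-values, and $\{N\}$ has the largest one.

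\section{Generic criteria}
\label{sec:gen}

We begin with the upper bound.

\begin{lemma}
\label{lem:upper}
Every semi-linear comparison relation $\rhd$ satisfies a set $\Gamma$ of at most $4^{n+1}\sqrt{\Bell(n)}$ statements such that all comparison relations satisfying $\Gamma$ allow the same rule applications.
\end{lemma}
\begin{proof}
Call a set of at most $n/2$ players \emph{small}. The empty set is small and has one partition. A small set has at most $\Bell(\lfloor n/2\rfloor)\leq\sqrt{\Bell(n)}$ partitions. Put the following statements in $\Gamma$.
\begin{enumerate}[(a)]
\item For each coalition, sort its partitions into two parts by $\rhd$, and record the comparisons between consecutive ones.
\item For each small set, do the same with all its partitions.
\item Let $T$ be the disjoint union of a coalition $T_0$ and small sets $S_1,S_2$, and let $Q_1$ be a partition of $S_1$. Consider the partitions $Q=Q_1\cup\{T_0\}\cup Q_2$, where $Q_2$ ranges over the partitions of $S_2$. Record $(Q,\{T\})$ for the worst one with $Q\rhd\{T\}$, and $(\{T\},Q)$ for the best one with $\{T\}\rhd Q$, whenever these exist.
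\end{enumerate}
This gives at most $3^n+(2^n+2\cdot4^n)\sqrt{\Bell(n)}$ statements.

By transitivity, (a) determines all exchanges. Next, every partition $Q$ of a coalition $T$ has the form in (c). To see this, list its members, let $Q_1$ be the longest proper initial segment with a small union, and let $T_0$ be the next member. If $Q\neq\{T\}$, the comparison between $Q$ and $\{T\}$ then follows from (b), (c), \eqref{eq:mon} and transitivity. This determines all merges and splits.
\end{proof}

For the lower bound, assume that $n$ is large and choose $m=2^\ell$ with
\[
\frac{n}{2\log n}<m\leq\frac{n}{\log n}.
\]
Take $m$ leaders and identify them with the vectors in $\{0,1\}^\ell$. Call the other $r:=n-3-m$ players of $M$ \emph{workers}. Initially, a team is a leader together with any set of workers. So there are $m^r$ team partitions.

Let $L_j$ be the set of leaders whose $j$th coordinate is 1. For a team partition $Q$, let $X_j(Q)$ be the set of workers whose leader is in $L_j$. Given integer weights $a$ on the workers, let $a(X)$ be the total weight of a set $X$, and call
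\[
\bigl(a(X_1(Q)),\dots,a(X_\ell(Q))\bigr)
\]
the \emph{checksum} of $Q$. Call two distinct team partitions \emph{close} if their common teams together contain at least $r/2$ workers.

\begin{lemma}
\label{lem:hash}
There are weights $a$, a vector $b\in\mathbb{Z}^\ell$ and a family $\cS$ of at least $2^{-O(n)}\sqrt{\Bell(n)}$ team partitions with checksum $b$, such that no member of $\cS$ is close to any team partition with checksum $b$.
\end{lemma}
\begin{proof}
Let $R:=\lceil \ell\,2^{m+1+r/2}\rceil$, and choose the weights independently and uniformly from $\{1,\dots,R\}$. Call $Q$ \emph{isolated} if no team partition close to it has the same checksum.

Fix $Q$. The sets $X_1,\dots,X_\ell$ determine a team partition, so every $Q'$ close to $Q$ has $X_j(Q')\neq X_j(Q)$ for some $j$. At most $\ell\,2^m2^{r/2}$ pairs $(j,X_j(Q'))$ arise in this way. Indeed, once $j$ and the common teams are chosen, $X_j(Q')$ is determined except on at most $r/2$ workers. Two distinct sets have the same weight with probability at most $1/R$. Hence $Q$ is isolated with probability at least $1/2$.

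Fix weights for which at least $m^r/2$ team partitions are isolated. Since $m\ell\leq n$, the number of possible checksums is at most
\[
(rR+1)^\ell\leq(4r\ell)^\ell\,2^{m\ell}\,m^{r/2}\leq 2^{O(n)}m^{r/2}.
\]
So some checksum $b$ is shared by a family $\cS$ of at least $2^{-O(n)}m^{r/2}$ isolated team partitions. Finally,
\[
m^{r/2}=m^{n/2}\,2^{-\ell(m+3)/2}\geq2^{-O(n)}(n/\log n)^{n/2},
\]
and \eqref{eq:bell} gives the claim.
\end{proof}

We place all members of $\cS$ just below $\{N\}$, so near to it that any improvement of a small subcollection overshoots. Each of them then needs its own statement.

\begin{theorem}
\label{thm:gen}
$2^{-O(n)}\sqrt{\Bell(n)}\leq\cgen(n)\leq4^{n+1}\sqrt{\Bell(n)}$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. For the lower bound, take $a$, $b$ and $\cS$ from Lemma~\ref{lem:hash}. Let the alarms be the sets $L_j\cup X$, where $X$ is a set of workers with $a(X)\neq b_j$. The only union of members of a team partition $Q$ whose set of leaders is $L_j$ is $L_j\cup X_j(Q)$. So $Q$ is quiet iff its checksum is $b$.

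Discard teams according to Lemma~\ref{lem:thin}, and keep in $\cS$ only the rigid team partitions. The conclusion of Lemma~\ref{lem:hash} still holds. Let $u$ be the game of the resulting layout.

Define a game $w$ with values in $\mathbb{Z}^\ell$ as follows. A team with leader $i\in\{0,1\}^\ell$ and set of workers $X$ has value $a(X)\cdot i$, the coalition $N$ has value $b$, and all other coalitions have value $0$. Then $w(\widehat Q)$ is the checksum of $Q$ for every team partition $Q$. Consider the tie-free game
\[
v:=(u,w,\tau).
\]
If $Q$ is quiet, then $\widehat Q$ and $\{N\}$ agree in $u$ and $w$, so $\{N\}\rhd_v\widehat Q$. By Lemma~\ref{lem:gate}(ii), $P^*$ is therefore the unique outcome of $v$.

Let $\Gamma$ be a generic criterion covering $v$. A \emph{$\Gamma$-step} transforms a collection by replacing a subcollection $B$ with $A$, where $(A,B)\in\Gamma$. Write $C'\rhd_\Gamma C$ if $C'$ is obtained from $C$ by one or more $\Gamma$-steps. Each step increases $v$, so $\rhd_\Gamma$ is contained in $\rhd_v$ and is irreflexive. By construction it is transitive and satisfies \eqref{eq:mon} and $\Gamma$. So it has a unique outcome. This outcome is $P^*$, since every rule application under $\rhd_\Gamma$ is also one under $\rhd_v$.

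Let $Q\in\cS$. Some rule applies to $\widehat Q$ under $\rhd_\Gamma$, and by Lemma~\ref{lem:gate}(iii) for $\rhd_v$ it is the merge into $\{N\}$. Thus a sequence of $\Gamma$-steps leads from $\widehat Q$ to $\{N\}$. Let its first step use $(A_Q,B_Q)\in\Gamma$ and produce the partition $P$. Then
\[
v(\widehat Q)<v(P)\leq v(\{N\}),
\]
which forces $u(P)=0$ and $w(P)=b$.

By Lemma~\ref{lem:gate}(i), either $P=\{N\}$, or $P=\widehat{Q'}$ for a team partition $Q'\neq Q$ with checksum $b$. In the latter case $Q'$ is not close to $Q$. In both cases, the teams left untouched by the step contain fewer than $r/2$ workers. So the teams in $B_Q$ contain more than $r/2$ workers.

Two members of $\cS$ with the same $B_Q$ would therefore be close, which is impossible. Hence $|\Gamma|\geq|\cS|$.
\end{proof}

\section{Semi-linear relations}
\label{sec:sl}

The relation $\rhd_\Gamma$ used above may leave many collections incomparable. For semi-linear relations we have to reverse the comparison between $\{N\}$ and one chosen partition while keeping all comparisons defined and monotonic. We do this by making the chosen partitions the words of an error-correcting code.

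Assume that $n$ is large, and let $k$ be the largest integer with $6k(k+1)\leq n-3$. Take a prime $p$ with $3k\leq p\leq6k$, and a set $I$ of $3k$ elements of the field $\mathbb{F}_p$. The rows and columns of the grid $I\times I$ are called \emph{lines}. The set $M$ consists of
\begin{itemize}
\item one leader for each of the $6k$ lines,
\item $k$ \emph{row pools} and $k$ \emph{column pools}, each of $3k$ players, where every such player carries a label from $\mathbb{F}_p$,
\item the remaining $O(k)$ players, who are leaders of singleton teams.
\end{itemize}
A team of a row consists of its leader and one player from each row pool. It \emph{spells} the polynomial of degree less than $k$ whose coefficients are the labels of these players, in the order of the pools. Teams of columns are defined in the same way from the column pools.

A team of row $i$ spelling $f$ and a team of column $j$ spelling $g$ \emph{agree} if $f(j)=g(i)$. The alarms are the unions of a row team and a column team that do not agree. Such a union determines the two teams, because the pools are disjoint. So a team partition is quiet iff all its row teams agree with all its column teams.

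Let $F$ be a polynomial over $\mathbb{F}_p$ in two variables, of degree less than $k$ in each. A team of row $i$ is \emph{$F$-correct} if it spells $F(i,\cdot)$, and a team of column $j$ is \emph{$F$-correct} if it spells $F(\cdot,j)$.

\begin{lemma}
\label{lem:code}
One can choose the labels and discard some teams so that the following holds. For a family $\cF$ of at least $\Bell(n)^{1/12}$ such polynomials, each $F\in\cF$ has a quiet and rigid team partition $Q_F$ in which the teams of all lines are $F$-correct.
\end{lemma}
\begin{proof}
There are $p^{k^2}$ polynomials $F$. Each prescribes a multiset of $3k$ labels for each of the $2k$ pools, namely the corresponding coefficients of the polynomials $F(i,\cdot)$ or $F(\cdot,j)$. There are $\binom{3k+p-1}{3k}\leq2^{9k}$ such multisets. So at least $p^{k^2}2^{-18k^2}$ polynomials prescribe the same multisets. Label the pools accordingly.

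Each of these polynomials then has a team partition $Q_F$ with correct teams on all lines. These partitions are distinct and quiet. Now apply Lemma~\ref{lem:thin}. Since $p\geq\sqrt n$ and $k^2=n/6-O(\sqrt n)$, at least $n^{n/12}2^{-O(n)}$ of them are rigid team partitions of the resulting layout. By \eqref{eq:bell} this exceeds $\Bell(n)^{1/12}$ for large $n$.
\end{proof}

Fix this layout and its game $u$. We define a vector-valued game $w$ that records the disagreements. It has a coordinate for each line $\lambda$ and one for each triple in $I\times I\times\mathbb{F}_p$, in some fixed order. Writing $e$ for the unit vectors, put
\[
w(T):=
\begin{cases}
e_\lambda+\sum_{j\in I}e_{i,j,f(j)}&\text{if $T$ is a team of $\lambda=$ row $i$ and spells $f$,}\\
e_\lambda-\sum_{i\in I}e_{i,j,g(i)}&\text{if $T$ is a team of $\lambda=$ column $j$ and spells $g$,}\\
\sum_\lambda e_\lambda&\text{if $T=N$,}\\
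0&\text{otherwise.}
\end{cases}
\]
Then $w(\widehat Q)=w(\{N\})$ for every quiet team partition $Q$.

A collection \emph{shows} $F\in\cF$ if it contains $F$-correct teams of at least $2k$ columns. Two sets of $2k$ columns share at least $k$ columns, and $k$ columns determine $F$. So a collection shows at most one polynomial.

For $\cX\subseteq\cF$, put $\beta_\cX(A):=1$ if $A$ shows a member of $\cX$, and $\beta_\cX(A):=0$ otherwise. This function is not additive. However, it is compatible with \eqref{eq:mon} on the ties of $w$.

\begin{lemma}
\label{lem:context}
Let $A,B$ be collections with the same union and $w(A)=w(B)$, and let $C$ be a collection with $\bigcup C\cap\bigcup A=\emptyset$. Then
\[
\beta_\cX(A\cup C)-\beta_\cX(B\cup C)=\beta_\cX(A)-\beta_\cX(B).
\]
\end{lemma}
\begin{proof}
We may assume that $C\neq\emptyset$, so that $N$ belongs to neither $A$ nor $B$. By the line coordinates of $w$, the collections $A$ and $B$ contain teams of the same lines. Call such a line \emph{active} if its teams in $A$ and $B$ spell different polynomials.

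\medskip\noindent
\emph{Case 1}. No line is active.

Then $A$ and $B$ show the same polynomials, and so do $A\cup C$ and $B\cup C$. Both sides are $0$.

\medskip\noindent
\emph{Case 2}. Some line is active.

Suppose that row $i$ is active, spelling $f$ in $A$ and $f'$ in $B$. Then $f(j)\neq f'(j)$ for all but at most $k-1$ elements $j\in I$. For such $j$ consider the coordinate $(i,j,f(j))$ of $w(A)-w(B)=0$. Row $i$ contributes $1$ to it, so column $j$ must contribute $-1$. This means that $A$ and $B$ have teams of column $j$, spelling polynomials $g$ and $g'$ with $g(i)=f(j)\neq g'(i)$. The same argument, with signs reversed, applies to an active column. We obtain:
\begin{itemize}
\item[$(*)$] Of the $3k$ lines that cross an active line, all but at most $k-1$ are active and agree with it in $A$.
\end{itemize}
In particular, more than $2k$ rows and more than $2k$ columns are active.

Suppose that $A\cup C$ shows $F$, so that it has $2k$ correct columns. By $(*)$, each active row of $A$ agrees with more than $k$ of them. Its polynomial has degree less than $k$, so this row is $F$-correct. Hence $A$ has at least $2k$ correct rows. By the same reasoning, every active column of $A$ is $F$-correct. So $A$ shows $F$.

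Conversely, if $A$ shows $F$, then so does $A\cup C$. Therefore $\beta_\cX(A\cup C)=\beta_\cX(A)$, and by symmetry $\beta_\cX(B\cup C)=\beta_\cX(B)$.
\end{proof}

For collections with the same union, define $A\rhd_\cX B$ to mean that
\[
\bigl(u(A),w(A),\beta_\cX(A),\tau(A)\bigr)>\bigl(u(B),w(B),\beta_\cX(B),\tau(B)\bigr)
\]
in the lexicographic order.

\begin{lemma}
\label{lem:family}
For every $\cX\subseteq\cF$, the relation $\rhd_\cX$ is a semi-linear comparison relation for which $P^*$ is closed. For $F\in\cF$, the partition $\widehat{Q_F}$ is closed iff $F\in\cX$.
\end{lemma}
\begin{proof}
The relation is irreflexive and transitive, and $\tau$ makes it semi-linear. If $A$ and $B$ differ in $(u,w)$, then \eqref{eq:mon} follows from the additivity of $u$ and $w$. Otherwise it follows from Lemma~\ref{lem:context} and the additivity of $\tau$.

The relation contains $\rhd_u$, so Lemma~\ref{lem:gate} applies. Thus $P^*$ is closed, and $\widehat{Q_F}$ is closed unless $\{N\}\rhd_\cX\widehat{Q_F}$. The last two partitions agree in $u$ and $w$. Further, $\widehat{Q_F}$ shows $F$, while $\{N\}$ shows nothing and has the larger $\tau$-value. So $\{N\}\rhd_\cX\widehat{Q_F}$ iff $F\notin\cX$.
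\end{proof}

\begin{theorem}
\label{thm:sl}
$\csl(n)\geq\Bell(n)^{1/12}$ for all large $n$.
\end{theorem}
\begin{proof}
The relation $\rhd_\emptyset$ is the utilitarian order of the tie-free game $v:=(u,w,\tau)$. We have $\{N\}\rhd_v\widehat Q$ for all quiet team partitions $Q$, so $v$ has a unique outcome by Lemma~\ref{lem:gate}(ii).

Let $\Gamma$ be a criterion for the semi-linear relations that covers $v$, and let $F\in\cF$. By Lemma~\ref{lem:family}, $\rhd_{\{F\}}$ has at least two outcomes, so it violates some $(A,B)\in\Gamma$. Since $A\rhd_\emptyset B$, this is possible only if $B$ shows $F$. A collection shows at most one polynomial, so $|\Gamma|\geq|\cF|$.
\end{proof}

The same family shows that semi-linear relations have far more varied outcomes than utilitarian orders.

\begin{theorem}
\label{thm:count}
For large $n$, the semi-linear comparison relations on $n$ players have at least $2^{\Bell(n)^{1/12}}$ different sets of outcomes. The utilitarian orders have at most $2^{O(2^nn\log n)}$.
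\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:code} and~\ref{lem:family}. The rule applications of a TU-game are determined by the signs of $H\leq2^n\Bell(n)+5^n$ linear forms in its values. As $H$ linear forms in $D$ variables have at most $(2eH)^D$ sign patterns \cite[Lemma~2.1]{KLM19}, the second claim follows.
\end{proof}

\section{TU-games}
\label{sec:ut}

Once we may assume that preferences come from adding values, short criteria always exist. The pigeonhole step in the following proof is taken from \cite[Section~3]{KLM19}.

\begin{theorem}
\label{thm:ut}
$\cut(n)=O(3^n\log n)$.
\end{theorem}
\begin{proof}
Let $v$ be tie-free. Fix a coalition $T$ and put $D:=2^{|T|}$. Go through the partitions $Q$ of $T$ with $v(Q)>v(T)$ in increasing order of value, selecting some of them as $Q_0,Q_1,\dots,Q_h$. The first one, if there is any, is $Q_0$, and we record the statement $(Q_0,\{T\})$. A later $Q$ is skipped if $v'(Q)>v'(T)$ for every game $v'$ that satisfies the statements recorded so far. Otherwise it becomes the next $Q_i$, and we record $(Q_i,Q_{i-1})$.

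Let $\chi(Q)\in\{0,1\}^D$ be the incidence vector of $Q$, and put $\delta_i:=\chi(Q_i)-\chi(Q_{i-1})$. We claim that the $2^h$ subset sums of $\delta_1,\dots,\delta_h$ are distinct. If not, then $\sum_{i\leq q}\gamma_i\delta_i=0$ for some $q$ and some $\gamma_i\in\{-1,0,1\}$ with $\gamma_q=-1$. Hence
\[
\chi(Q_q)-\chi(Q_0)=\sum_{i\leq q}\delta_i=\sum_{i<q}(1+\gamma_i)\delta_i.
\]
The coefficients on the right are non-negative. So the statements recorded before $Q_q$ imply $v'(Q_q)\geq v'(Q_0)>v'(T)$, and $Q_q$ would have been skipped.

Each subset sum is an integer vector of $\ell_1$-norm at most $2nh$. Therefore
\[
2^h\leq2^D\binom{2nh+D}{D}\leq\bigl(2e(1+2nh/D)\bigr)^D,
\]
which gives $h=O(D\log n)$. The partitions with $v(Q)<v(T)$ are handled symmetrically.

Summing over $T$, we obtain $O(3^n\log n)$ statements that determine all merges and splits of a utilitarian order. At most $3^n$ further statements determine the exchanges, as in item (a) of the proof of Lemma~\ref{lem:upper}. If $v$ has a unique outcome, these statements form the required criterion.
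\end{proof}

The criterion of Example~\ref{ex:dc} is also easy to test. The comparisons on pairs of players determine the only candidate for $P$, so the existence of a $\Dc$-stable partition can be decided in time $2^{O(n)}$. This feature is unlikely to extend to an exact test, even for TU-games.

We use the following result of Lokshtanov, Marx and Saurabh \cite{LMS18}. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm decides in time $2^{o(k\log k)}$ whether a graph on $\{1,\dots,k\}^2$ has a clique of the form $\{(i,\pi(i))\mid 1\leq i\leq k\}$ with $\pi$ a permutation.

\begin{theorem}
\label{thm:eth}
Assume ETH, and let the rules be merge and split. No algorithm decides in time $2^{o(n\log n)}$ whether a tie-free TU-game, given by a table of $2^{O(n)}$ bits, has a unique outcome.
\end{theorem}
\begin{proof}
Take a graph as above with $k\geq2$. We may delete all edges between vertices with the same first coordinate. Let $M$ consist of two copies of a group of $k$ leaders and $k$ workers, so that $n=4k+3$. A team consists of a leader $i$ and a worker $j$ of the same copy, and it represents the vertex $(i,j)$. An alarm is the union of two teams from different copies that represent distinct non-adjacent vertices.

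A team partition is a pair of permutations. It is quiet iff they are equal and define a clique. In the tie-free game $(u,-\tau)$ we have $\widehat Q\rhd\{N\}$ for every team partition $Q$. So by Lemma~\ref{lem:gate} this game has a unique outcome iff there is no such clique. The table of an equivalent integer game can be written down in time $2^{O(k)}$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The criterion of \cite{AW09} cannot be extended to all tie-free TU-games with a unique outcome while staying both generic and of size $2^{O(n)}$. The required size is $\sqrt{\Bell(n)}$ up to a factor $2^{O(n)}$. It remains superexponential if semi-linearity is added to the axioms, or transfers and swaps to the rules, and it drops to $O(3^n\log n)$ if additivity is assumed.

We have not determined the exponent for semi-linear relations. Our bounds place $\csl(n)$ between $\Bell(n)^{1/12}$ and $\Bell(n)^{1/2+o(1)}$. Further, our lower bounds concern the worst case, and they use the fact that arbitrarily many coalitions may merge in one step. It remains open which natural classes of games without a $\Dc$-stable partition are covered by short generic criteria.

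\end{document}
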